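# Minimax Rates for Weak Causal Edges under Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying causal delays can be identified from the distribution of a time series. We ask how much can be recovered from one trajectory. We consider a child with Gaussian noise and $p$ independent white parents, whose centered effects have a small strength $\rho$. All mechanisms are known. Delays are at most $\tau$, change by at most one per step, and deliver at most $\kappa$ effects of a parent at once, where $\tau,\kappa\ge2$. The series has length at least $4\tau$.

For one parent, we prove that telling the parent from an independent decoy takes order $\min\{\tau\rho^{-2},\rho^{-8}\}$ observations. The minimax error of the delay is of order $\min\{\tau,\rho^{-6}\}$, however much longer the series grows. These exponents arise because the moments of the child count the effects that have arrived. Further parents obscure the count: for linear Gaussian parents with generic coefficients and $\kappa=2$, the exponent $8$ becomes $4(3^p-1)$. These rates are sharp up to constants and attained in polynomial time.

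## 1 Introduction

The time that a cause needs to reach its effect often changes. Cornanguer, Kaltenpoth, and Vreeken [7] model this by letting each parent observation send exactly one effect, after a bounded delay that preserves temporal order. They prove that the graph and the delays are identifiable from the distribution, and that their score selects the graph consistently when the delays are Markov.

Neither result says how long a series must be, or how accurately one series determines the delays. In their scaling experiment, the delay error stays above one time step as the length grows from 500 to 10,000. We determine how well any method can do for weak, centered effects of independent white parents, with known mechanisms and Gaussian noise.

The answer rests on a feature of this model. Effects pile up when the delay shrinks and leave gaps when it grows. The variance of the child therefore acts as a noisy *clock* that counts arrivals, without reference to the parent. With several parents, the variance gives only a weighted total. Separating the counts takes higher moments, which are much noisier.

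| Parents | Length needed for an edge | Delay error | Weakest edge at $\tau=T/4$ |
|---|---|---|---|
| One, any fixed $\kappa$ | $\min\{\tau\rho^{-2},\rho^{-8}\}$ | $\min\{\tau,\rho^{-6}\}$ | $T^{-1/8}$ |
| Two, generic linear Gaussian, $\kappa=2$ | $\min\{\tau\rho^{-2},\rho^{-32}\}$ | $\min\{\tau,\rho^{-30}\}$ | $T^{-1/32}$ |
| Three, generic linear Gaussian, $\kappa=2$ | $\min\{\tau\rho^{-2},\rho^{-104}\}$ | $\min\{\tau,\rho^{-102}\}$ | $T^{-1/104}$ |

Table 1: Minimax orders in the model of Sec. 3.1, for small $\rho$ and length $T\ge4\tau$. The delay error applies to every length beyond that in the second column.

Our contributions for this setting are (1) lower bounds for edge discovery and delay recovery in terms of one integer, the *clock order*, (2) an algorithm that attains both bounds for the parents of least clock order, when that order is finite, and (3) the exact clock order for one parent and for generic linear Gaussian parents.

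## 2 Preliminaries

We first describe delays by their arrival counts, and then collect three standard facts.

### 2.1 Delays and Arrival Counts

Fix integers $\tau,\kappa\ge2$. A delay function $g:\{1,2,\dots\}\to\{0,\dots,\tau\}$ delivers the effect sent at time $s$ at time $s+g(s)$.

**Definition 2.1 (Admissible Delay).** The function $g$ is admissible if $|g(s+1)-g(s)|\le1$ for all $s$, and at most $\kappa$ effects arrive at any one time.

Admissible delays preserve order. Let $A_t=\#\{s:s+g(s)\le t\}$ and $k_t=A_t-A_{t-1}$. Counts $k_t\in\{0,\dots,\kappa\}$ come from an admissible delay exactly when the *backlog* $t-A_t$ stays in $[0,\tau]$ and no two consecutive counts vanish after the first arrival. In particular, on $t>\tau$ the sequence $A_t$ takes no value more than twice, and any $n\ge2$ consecutive times contain at least $n/3$ arrivals.

### 2.2 Standard Tools

We write $\|\cdot\|_m$ for the $L^m$ norm and TV for total variation distance.

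**(T1)** The Hermite polynomials satisfy $e^{xy-x^2/2}=\sum_jx^j\mathrm{He}_j(y)/j!$. For $\varepsilon\sim\mathcal N(0,1)$, the variables $\mathrm{He}_j(\varepsilon)$ are orthogonal with second moments $j!$, and $\mathbb E\,\mathrm{He}_j(x+\varepsilon)=x^j$.

**(T2)** For martingale differences $d_t$ and $m\ge2$, the inequalities of Burkholder and Doob give $\|\max_n|\sum_{t\le n}d_t|\|_m\le C_m(\sum_t\|d_t\|_m^2)^{1/2}$.

**(T3)** A sum of $m$ independent variables with densities at most $B$ has density at most $B\sqrt{2/m}$ [11, Theorem 1.2].

## 3 Theory

In this section we state the model, define the clock order, and give the lower bounds.

### 3.1 Causal Model

The parents $X^1,\dots,X^p$ are independent i.i.d. sequences. Their effects $U^i_s=f_i(X^i_s)$ are centered, have variance $\sigma_i^2>0$, and have finite moments of all orders. The child starts at $X^0_0=0$ and follows

$$Y_t:=X^0_t-aX^0_{t-1}=\rho S_t+\varepsilon_t,\qquad S_t=\sum_{i=1}^p\ \sum_{s:\,s+g_i(s)=t}U^i_s, \tag{1}$$

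with independent $\varepsilon_t\sim\mathcal N(0,1)$. We observe all series up to time $T$. The delays $g_i$ are admissible and unknown. All other parameters are known, so we may take $(U,Y)$ as the data.

The delays are identifiable, since $\mathrm{Cov}(Y_t,U^i_s)\ne0$ exactly when $t=s+g_i(s)$. We measure two tasks.

**Edge discovery.** We receive $X^i$ and an independent copy, the *decoy*, in unknown order, together with the other series. We must name the parent. Let $\mathrm{Err}_i$ be the minimax error probability over both orders and all admissible delays. Any method that recovers the summary graph solves this task.

**Delay recovery.** Here the summary graph is given, and

$$\mathrm{RMSE}_i=\inf_{\hat g}\ \sup_{g_1,\dots,g_p}\mathbb E\Big[\Big(\frac1{T-2\tau}\sum_{\tau<s\le T-\tau}(\hat g(s)-g_i(s))^2\Big)^{1/2}\Big].$$

Constants may depend on $p$, $\kappa$, the laws of the effects, and the parameters $r$ and $\epsilon$ below. They never depend on $\rho$, $\tau$, or $T$.

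### 3.2 Clock Order

The *pattern* at time $t$ is the vector $k_t=(k^1_t,\dots,k^p_t)\in\mathcal K=\{0,\dots,\kappa\}^p$. For $k\in\mathcal K$, let $S(k)$ be a sum of independent effects, $k^i$ of them from parent $i$.

**Definition 3.1 (Clock Order).** The clock order $r_i$ is the least degree of a polynomial $P$ with $\mathbb EP(S(k))=k^i$ for all $k\in\mathcal K$. It is $\infty$ if there is no such polynomial.

Centering gives $r_i\ge2$. For one parent $r_1=2$ whatever the mechanism, as $P(x)=x^2/\sigma_1^2$ shows. We put

$$W(r)=\min\{\tau,\rho^{-2r-2}\},\qquad W(\infty)=\tau.$$

### 3.3 Lower Bounds

**Theorem 3.2 (Lower bounds).** *Consider model (1). Let $r$ be an integer with $2\le r\le\min_jr_j$, and let $W=W(r)$. For every $\epsilon>0$ there are $c,\rho_0>0$ such that, for $\rho\le\rho_0$ and every parent $i$:*

*(a) if $T\le cW/\rho^2$, then $\mathrm{Err}_i\ge1/2-\epsilon$;*

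*(b) if $T\ge\max\{4\tau,W/\rho^2\}$, then $\mathrm{RMSE}_i\ge cW$.*

We prove this in Appendix A.1. The bounds carry over to any larger class of delays, including that of [7].

To see the exponent, note that after $T$ steps a clock of order $r$ is off by about $w=\rho^{-r}\sqrt T$ arrivals. Correlating the child with a window of $w$ effects gives a squared signal-to-noise ratio of $\rho^2T/w$. This reaches one at $T=\rho^{-2r-4}$, where $w=\rho^{-2r-2}$. The theorem says that no joint search over alignments improves on this order.

## 4 Algorithm

We now attain these rates. Fix a parent $i$, drop its index, and let $r=r_i$ and $W=W(r_i)$.

### 4.1 Clock

If $r<\infty$, write the polynomial of Definition 3.1 as $\sum_{j\le r}\theta_jx^j$, and set

$$K_t=\sum_{t'\le t}\ \sum_{j\le r}\theta_j\rho^{-j}\mathrm{He}_j(Y_{t'}).$$

By (T1), $K-A$ has independent centered increments. For $\rho\le1$, (T2) gives

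$$\Big\|\max_{|t'-t|\le n}\big|(K_{t'}-A_{t'})-(K_t-A_t)\big|\Big\|_m\le C_m\rho^{-r}\sqrt n. \tag{2}$$

### 4.2 Causal Edge Discovery

For an interval $I$, centers $z_t$, and a width $w\ge1$, define

$$\Gamma=\sum_{t\in I}Y_t\sum_{1\le s\le T:\ |s-z_t|\le2w}U_s. \tag{3}$$

We take $I=(\tau,T]$ and choose the candidate with the larger $\Gamma$. If $W=\tau$, we use $z_t=t$ and $w=\tau$. Otherwise we use $z_t=K_{t-1}$ and $w=\kappa+C_1\rho^{-r}\sqrt T$, with a large constant $C_1$.

### 4.3 Delay Recovery

If $W=\tau$, we return $\hat g=0$. Otherwise we estimate $A_t$ for each $t\in(\tau,T]$, from coarse to fine. Put

$$w_j=2^jW,\qquad n_j=\lceil2^{3j/2}W/\rho^2\rceil.$$

If $n_0>T/4$, let $\hat A_t=K_t$. If not, let $j^*$ be the largest $j$ with $n_j\le T/4$. At least one of $(t,t+n_{j^*}]$ and $(t-n_{j^*},t]$ lies in $(\tau,T]$.

In the first case, we score a guess $x$ at level $j$ by (3), with $I=(t,t+n_j]$, $w=w_j$, and $z_{t'}=x+K_{t'-1}-K_t$. In the second, we use $I=(t-n_j,t]$ and $z_{t'}=x+K_{t'}-K_t$. We accept $x$ if $\Gamma\ge\rho\sigma^2n_j/6$.

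Start from $x_{j^*+1}=K_t$. For $j=j^*,\dots,0$, let $x_j$ be the least accepted point of $w_j\mathbb Z$ within $7w_j$ of $x_{j+1}$. If there is none, let $x_j=x_{j+1}$. Set $\hat A_t=x_0$. In either case, return

$$\hat g(s)=\tau+1-s+\#\{t\in(\tau,T]:\hat A_t<s\}. \tag{4}$$

### 4.4 Algorithmic Properties

Both procedures use a number of arithmetic operations polynomial in $T$. Appendix A.2 proves the following guarantees.

**Theorem 4.1 (Upper bounds).** *Consider model (1) with $T\ge4\tau$, and let $W=W(r_i)$. For every $\epsilon>0$ there are $C,\rho_0>0$ such that, for $\rho\le\rho_0$:*

*(a) if $T\ge CW/\rho^2$, then $\mathrm{Err}_i\le\epsilon$;*

*(b) $\mathrm{RMSE}_i\le CW$.*

Thus, for a parent of least clock order $r<\infty$ and $T\ge4\tau$, the weakest discoverable edge has strength of order $\min\{\sqrt{\tau/T},\,T^{-1/(2r+4)}\}$.

## 5 Related Work

The causal model is due to Cornanguer et al. [7]. Earlier, Amornbunchornvej et al. [2] handled varying lags in Granger causality by time warping. Lower bounds exist for causal identification under changing noise variances [10] and for a constant lag between point processes [12]. Khanna and Sudan [9] study the capacity of channels that combine delay and noise. We know of no earlier minimax rates for the model of [7].

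The closest testing problem is the detection of a path in a Gaussian lattice. For a path of length $T$, Arias-Castro et al. [3] find the threshold $T^{-1/4}$ under a random-walk prior, and place the minimax threshold between two powers of $1/\log T$. Chatterjee and Zeitouni [6] extend the latter result to an unknown start. From [3] we borrow the idea of bounding a second moment by the meetings of two paths. Our multiscale drift is that of Häggström and Mossel [8], who build on [5]. The new difficulty is that the child alone carries information about the path, so the two paths must be drawn from a posterior.

In multi-reference alignment, the first informative moment order determines the sample complexity at high noise [1, 4]. The clock order is an analogue, and our Hermite estimate (6) follows that work. Here moments determine only the increments of the alignment, and their errors accumulate over time.

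## 6 Case Study: Linear Gaussian Parents

For Gaussian effects, the clock order reduces to polynomial interpolation. Proofs are in Appendix A.3.

**Proposition 6.1 (Gaussian clock order).** *Let $p\ge2$ and let all effects be Gaussian. Then $r_i\ge2\kappa+2$ for every $i$. For Lebesgue-almost every choice of variances, every parent has*

$$r_i=4\lfloor(\kappa+1)^p/2\rfloor-2.$$

For $\kappa=2$ this gives $2r_i+4=4(3^p-1)$, and hence Table 1. Letting $\kappa$ grow gives the rates for the full delay class of [7].

**Corollary 6.2 (Order preservation does not improve the rate).** *Let $p\ge2$, let the effects be Gaussian with any positive variances, and fix $B$. Allow all order-preserving delays bounded by $\tau$, where $2\le\tau\le\rho^{-B}$. Then the conclusions of Theorems 3.2 and 4.1 hold with $W=\tau$ and constants depending on $B$. The upper bounds hold even without order preservation.*

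In this setting, no delay estimator beats a constant guess by more than a constant factor in the worst case.

## 7 Conclusion

For the weak-effect model (1), we found matching limits on edge discovery and delay recovery for the parents of least finite clock order. The delays are identifiable, yet their worst-case error has a floor that no length removes. For generic Gaussian parents, the governing exponent grows exponentially with the number of parents, regardless of computing power. The sharp rates for autocorrelated parents and unknown mechanisms remain open.

## A Appendix

### A.1 Lower Bounds

We fix a small $\gamma\le1/8$, and then take $\rho$ small depending on $\gamma$. The generic constants $c,C$ in this subsection do not depend on $\gamma$. We write $O(\rho^\infty)$ for a quantity that is $O(\rho^m)$ for every $m$.

#### A.1.1 Random Delays

No function $k\mapsto k^i$ lies in the span of the functions $k\mapsto\mathbb ES(k)^j$ with $0\le j<r$. A real vector space is not a finite union of proper subspaces. Hence there is $\delta:\mathcal K\to\mathbb R$ with

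$$\sum_k\delta(k)\,\mathbb ES(k)^j=0\quad(0\le j<r),\qquad b^i:=\sum_k\delta(k)k^i\ne0\quad(1\le i\le p).$$

Choose a law $\pi$ on $\mathcal K$ with full support and mean $\mathbf 1=(1,\dots,1)$. Scale $\delta$ so that $|\delta|\le\pi/2$.

Let $q=\min\{1,\rho^2W\}$, and let $\ell=2^J$ be the largest power of two not exceeding $\max\{1,\rho^2W\}$. Then $q=1$ or $\ell=1$. Moreover $\ell\le\rho^{-2r}$ and $\rho^2W/2\le q\ell\le\rho^2W$. For $|\eta|\le1$, define the law

$$\pi_\eta(k)=(1-q)\,1[k=\mathbf 1]+q\,(\pi(k)+\eta\delta(k)),$$

whose mean is $\mathbf 1+q\eta b$.

A *run* has $n\le\gamma W/\rho^2$ steps, where $n$ is a positive multiple of $\ell$. Cut the steps into blocks of length $\ell$. Give each block, and each of its proper dyadic subintervals, an independent variable $\xi_I$ uniform on $[-1,1]$. For a step $u$ in block $B$, put

$$\eta_u=\frac{\xi_B}2+\frac1{2J+2}\sum_{I\subsetneq B,\ I\ni u}\xi_I.$$

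Each step consists of two time points. The first has a pattern $k_{[u]}$, drawn independently from $\pi_{\eta_u}$ given $\xi$. The second has pattern $\mathbf 1$. Effects are taken in order from the infinite sequences $U^i$.

After $u$ steps the backlog has fallen by $D_u=\sum_{u'\le u}(k_{[u']}-\mathbf 1)$. This is $qb\sum_{u'\le u}\eta_{u'}$ plus a martingale with second moment at most $Cqn$. Apply (T2) to that martingale and to the block sums of $\eta$. An incomplete block contributes at most $Cq\ell$, so

$$\mathbb E\max_u|D_u|^2\le Cq\ell n\le C\gamma W^2. \tag{5}$$

#### A.1.2 Splitting the Observations

We replace each $Y_t$ by three observations: one about the drift, one about the pattern, and one about the effects.

Let $R=\rho^{-1/4}$, and let $\bar x$ be $x$ clipped to $[-R,R]$. Let $\mu$ be $\mathcal N(0,1)$ conditioned on $[-R,R]$. Let $\varphi_x$ be the $\mu$-density of $\mathcal N(\rho\bar x,1)$ conditioned on the same interval. Uniformly in $x$ and $|y|\le R$,

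$$\varphi_x(y)=e^{\rho\bar xy-\rho^2\bar x^2/2}+O(\rho^\infty)=1+O(\rho^{1/2}).$$

All moments are finite and $n\le\rho^{-2r-4}$. Drawing each $Y_t$ of a run from $\varphi_{S_t}\mu$ therefore changes the joint law by $O(\rho^\infty)$ in TV.

Put $\psi_k=\mathbb E\varphi_{S(k)}$ and $\bar\psi_\eta=\sum_k\pi_\eta(k)\psi_k$. By (T1),

$$\mathbb E\int(\varphi_{S(k)}-\psi_k)^2\,d\mu\le C\rho^2,\qquad\int\Big(\sum_k\delta(k)\psi_k\Big)^2d\mu\le C\rho^{2r}. \tag{6}$$

Indeed, the first expression is at most $2\,\mathbb E(e^{\rho^2\bar S(k)^2}-1)+O(\rho^\infty)$. The second is at most $2\sum_j\rho^{2j}m_j^2/j!+O(\rho^\infty)$, where $m_j=\sum_k\delta(k)\mathbb E\bar S(k)^j$. Here $m_j=O(\rho^\infty)$ for $j<r$, and $|m_j|\le CR^{j-r}$ for $j\ge r$.

Given $(\xi,k,U)$, draw independent observations $Z^1_t,Z^2_t,Z^3_t$ with $\mu$-densities

$$e^1_\eta=1+3(\bar\psi_\eta-1),\qquad e^2_{\eta,k}=1+3(\psi_k-\bar\psi_\eta),\qquad e^3_{k,S}=1+3(\varphi_S-\psi_k),$$

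where $\eta,k,S$ are the values at time $t$. These densities lie in $[1/2,2]$, and their average is $\varphi_S$. Choosing one of the three observations uniformly thus simulates $Y_t$. At the second time point of a step we use $\psi_{\mathbf 1}$ in place of $\bar\psi_\eta$, so that $Z^1_t$ and $Z^2_t$ are independent of everything else.

Write $Z=(Z^1,Z^2)$ and $\mathcal O=(U,Z^3)$. Let $Q$ be the law under which $U$ has its usual distribution and $Z^3$ is an independent i.i.d. sample from $\mu$. Given $(\xi,k,Z)$, the $Q$-density of $\mathcal O$ is

$$L_k=\prod_t(1+h_t),\qquad h_t=3(\varphi_{S_t}-\psi_{k_t})(Z^3_t).$$

For two pattern sequences $k,k'$ of a run, let $\Delta=D-D'$ and

$$N=\#\{0\le u\le n:\Delta^i_u=0\text{ for some }i\}.$$

**Lemma A.1 (Second moment).** *There is $\lambda=C\rho^2$ such that, for any law $\Pi$ on the pattern sequences of a run,*

$$\mathbb E_Q(\mathbb E_\Pi L_k)^2\le\mathbb E_{\Pi\otimes\Pi}(1+\lambda)^N.$$

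*Proof.* At time $t$ there are $p\kappa$ slots $(i,j)$. Slot $(i,j)$ holds the effect of parent $i$ with index $A^i_{t-1}+j$ if $j\le k^i_t$, and is empty otherwise.

Take the Hoeffding decomposition $h_t=\sum_{E\ne\emptyset}h_{t,E}$ over sets of slots, with $h_{t,E}=0$ if $E$ contains an empty slot. The term $h_{t,E}$ depends only on $Z^3_t$ and the effects in $E$. It has mean zero in each of these variables separately. By (6), $\mathbb E_Qh_{t,E}^2\le C\rho^2$.

Expand $\mathbb E_\Pi L_k$ into the terms $F_{B,E}=\mathbb E_\Pi\prod_{t\in B}h_{t,E_t}$, where $B$ is a set of times and $E=(E_t)_{t\in B}$. Terms with different $B$ are orthogonal, because of the centering in $Z^3_t$. By Cauchy–Schwarz,

$$\mathbb E_Q(\mathbb E_\Pi L_k)^2\le\sum_B2^{p\kappa|B|}\sum_E\mathbb E_{\Pi\otimes\Pi}\,\mathbb E_Q\prod_{t\in B}h_{t,E_t}h'_{t,E_t}.$$

The inner expectation is at most $(C\rho^2)^{|B|}$, again by Cauchy–Schwarz. It vanishes unless the primed and unprimed products involve the same set of effects.

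For each parent, the index in an occupied slot increases strictly in the lexicographic order of $(t,j)$, under both $k$ and $k'$. Equal sets of effects must therefore agree slot by slot. So every $t\in B$ satisfies $A^i_{t-1}=A'^{\,i}_{t-1}$ for some $i$. There are at most $2N$ such times, and summing over $B$ and $E$ gives $(1+4^{p\kappa}C\rho^2)^{2N}$. □

#### A.1.3 Posterior Paths

Let $(\xi,k)$ and $(\xi',k')$ be independent draws from the posterior given $Z$. We describe their joint law after averaging over $Z$. It is independent across blocks and invariant under reversing the order of the steps. Since $\sum_k\pi_\eta(k)e^2_{\eta,k}=1$, the sample $Z^2$ is i.i.d. and independent of $(\xi,Z^1)$. This yields two properties.

**(P1)** *In a block, the density of $(\xi,\xi')$ relative to the uniform law lies in $[c,C]$.*

This density is $\int G_\xi G_{\xi'}/\bar G\,d\mu^{\otimes\ell}$, where $G_\xi=\bigotimes_ue^1_{\eta_u}$ and $\bar G=\mathbb E_\xi G_\xi$. By (6), any three densities $e,e',e''$ of the form $e^1_\eta$ satisfy

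$$\int\frac{ee'}{e''}\,d\mu=1+\int\frac{(e-e'')(e'-e'')}{e''}\,d\mu\le1+C\rho^{2r},\qquad\int\sqrt{ee'}\,d\mu\ge1-C\rho^{2r}.$$

Jensen's inequality $1/\bar G\le\mathbb E_{\xi''}(1/G_{\xi''})$ gives the upper bound $(1+C\rho^{2r})^\ell$. Cauchy–Schwarz gives the lower bound $(\int\sqrt{G_\xi G_{\xi'}})^2\ge(1-C\rho^{2r})^{2\ell}$. Now use $\ell\le\rho^{-2r}$.

**(P2)** *Given $(\xi,\xi')$, the pairs $(k_{[u]},k'_{[u]})$ are independent, with marginals $\pi_{\eta_u}$ and $\pi_{\eta'_u}$. Their joint masses are at least a quarter of the product masses.*

Indeed, the mass at $(k,k')$ is $\pi_{\eta_u}(k)\pi_{\eta'_u}(k')\int e^2_{\eta_u,k}\,e^2_{\eta'_u,k'}\,d\mu$.

Write $\Delta(I)$ for the increment of $\Delta$ over an interval of steps, and put $V_d=\sqrt{q\ell d}\,(qd)^{(p-1)/2}$.

**Lemma A.2 (Anti-concentration).**

*(i) If an interval $I$ consists of whole blocks and has $d$ steps, then every atom of $\Delta^i(I)$ is at most $C/\sqrt{q\ell d}$, and every atom of $\Delta(I)$ is at most $C/V_d$.*

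*(ii) Given both pattern sequences up to step $u$, and for $d\ge1$, the probability that $\Delta^i_{u+d}=0$ is at most $C/\sqrt{q\ell d}+C(J+1)/d$.*

*Proof.* Project onto $j$ coordinates, where $j=1$ or $j=p$, and condition on $(\xi,\xi')$. By (P2), each increment takes every value in $\{0,1\}^j$ with probability at least $cq$. It is therefore a mixture that, with probability $cq$, equals a vector of fair coins. Conditioning on the binomial number of such increments bounds the atoms of a sum of $d$ increments by $C(qd)^{-j/2}$. If $\ell=1$, this proves both claims.

Otherwise $q=1$. For an interval $I$, the conditional mean of $\Delta(I)$ is $b\Theta$, where $\Theta=\sum_{u\in I}(\eta_u-\eta'_u)$. If $\Delta(I)=x$, then the increment over one half of $I$ deviates from its mean by at least $|x-b\Theta|/2$. Use Chebyshev's inequality for that half and the atom bound for the other:

$$\Pr(\Delta(I)=x\mid\xi,\xi')\le C|I|^{-j/2}\big(1+|x-b\Theta|^2/|I|\big)^{-1}.$$

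The projection of $b$ is nonzero. So if $\Theta$ has density at most $\beta$, integration bounds the atoms by $C\beta|I|^{-(j-1)/2}$.

By (P1) and the term $\xi_B/2$, each whole block contributes to $\Theta$ an independent variable with density at most $C/\ell$. By (T3) we may take $\beta=C/\sqrt{\ell d}$, which proves (i).

For (ii), suppose first that $d\ge2\ell$. Whole blocks then cover at least a third of $(u,u+d]$, and (i) applies. If $d<2\ell$, the interval contains a proper dyadic subinterval $I$ of a block with $|I|\ge d/4$. Condition on all drift variables except $\xi_I$, and on all patterns outside $I$. The law of those patterns does not involve $\xi_I$. So (P1) gives $\beta=C(J+1)/d$. □

Summing (ii) over $i$ and $d$ bounds the conditional expected number of present and future meetings by

$$G=C\big(\sqrt{n/(q\ell)}+(J+1)\log(2n)\big)\le C\sqrt\gamma\,\rho^{-2}.$$

Expand $(1+3\lambda)^N$ over sets of meetings and condition successively, as in Khas'minskii's lemma. For small $\gamma$, this gives

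$$\mathbb E(1+3\lambda)^N-1\le\sum_{m\ge1}(3\lambda G)^m\le C\sqrt\gamma. \tag{7}$$

For a random variable $F$, let $\mathrm{dep}(F)=\mathbb E\,\mathrm{TV}(\mathrm{Law}(\mathcal O\mid F),Q)$.

**Lemma A.3 (Near independence).** *We have $\mathrm{dep}(Z)\le C\gamma^{1/4}$. If $n\ge2\ell$ and $qn\ge1$, then also:*

*(i) $\mathrm{dep}(Z,D_n)\le1/20+C\gamma^{1/4}$;*

*(ii) for a block boundary $u\in[n/4,3n/4]$, any randomized estimator based on $(Z,D_n)$ is within $h$ of $D^i_u$ with probability at most $1/20+C((h+1)/\sqrt{q\ell n})^{1/2}$.*

*Proof.* For the first claim, apply Lemma A.1 to the posterior given $Z$. Then use $\mathrm{TV}\le\sqrt{\chi^2}$, Jensen's inequality, and (7).

By the decomposition before (5) and Chebyshev's inequality, with probability at least $39/40$ the endpoint $D_n$ lies within $C\sqrt{qn}$ of the segment $\{\theta b:|\theta|\le C\sqrt{q\ell n}\}$. This region has at most $CV_n$ lattice points. Put $\omega(x)=\Pr(D_n=x\mid Z)$. For a small $c$, the event $\mathcal T=\{\omega(D_n)\ge c/V_n\}$ thus has probability at least $19/20$.

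Let $\mathbb E^+$ refer to two independent draws from the posterior given $(Z,D_n)$. Suppose $F\ge0$ depends only on the patterns outside an interval of whole blocks with at least $n/4$ steps. Independence across blocks and Lemma A.2(i) give

$$\mathbb E^+[F1_{\mathcal T}]=\mathbb E\Big[\frac{F\,1_{\mathcal T}\,1[\Delta_n=0]}{\omega(D_n)}\Big]\le CV_n\,\mathbb E\big[F\,1[\Delta_n=0]\big]\le C\,\mathbb EF. \tag{8}$$

For (i), split the run at a block boundary $u\in[n/3,2n/3]$. Let $N_1$ count the meetings up to $u$. Let $N_2$ count the steps $u'\ge u$ with $\Delta^i_{u'}=\Delta^i_n$ for some $i$. When $\Delta_n=0$, we have $N\le N_1+N_2$, and hence

$$2\big((1+\lambda)^N-1\big)\le\big((1+3\lambda)^{N_1}-1\big)+\big((1+3\lambda)^{N_2}-1\big).$$

Each term on the right depends on one side of the split only. By (7) and reversal, each has mean at most $C\sqrt\gamma$. Apply (8), and then Lemma A.1 on $\mathcal T$.

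For (ii), the success probability is at most $1/20+\Pr^+(|\Delta^i_u|\le2h,\ \mathcal T)^{1/2}$. Apply (8) and Lemma A.2(i). □

#### A.1.4 Proof of Theorem 3.2

Let $n$ be the largest multiple of $4\ell$ not exceeding $\gamma W/\rho^2$. For small $\rho$, we have $n\ge\gamma W/(2\rho^2)$ and $q\ell n\ge\gamma W^2/4$.

Let $H=\lfloor W/2\rfloor$. We begin with $H$ time points without arrivals, so that every backlog is $H$. A run with $\max_{u,i}|D^i_u|>H$ is replaced by the constant pattern $\mathbf 1$. By (5), this has probability at most $C\gamma$. Wherever nothing else is specified, we use the pattern $\mathbf 1$. The resulting delays are admissible.

*Part (a).* Place one run after the initial $H$ time points. It covers any $T\le\gamma W/\rho^2$. By Lemma A.3 and the simulation of $Y$, the data are within $C\gamma^{1/4}+O(\rho^\infty)$ in TV of a law under which $U$ has its usual distribution and is independent of $Y$. Under that law, parent and decoy are exchangeable. Choosing $\gamma$ small proves the claim.

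*Part (b).* Rounding $\hat g$ at most doubles its error, so assume it is integer valued. It suffices to bound the mean absolute error. First suppose $W\ge W_0$, for a large constant $W_0$ chosen below.

An *excursion* is a run followed by $n$ steps that return $D$ to zero. These steps use patterns in $\{0,1,2\}^p$ determined by the endpoint of the run, which is possible since $n\ge H$. Fill the times $(\tau+H,T-\tau+H]$ with independent excursions. At least $(T-2\tau)/(8n)$ of them fit, and they use only effects sent in $(\tau,T-\tau]$.

Fix one run. Given $U$ and its endpoint, all observations outside the run can be simulated. Up to probability $C\gamma+O(\rho^\infty)$, any estimator is therefore a randomized function of $(Z,D_n,\mathcal O)$.

Fix a block boundary $u\in[n/4,3n/4]$. Given $(Z,D_u,D_n)$, the two parts of the run have independent patterns and use disjoint, known sets of effects. The conditional density of $\mathcal O$ is thus a product of two factors that depend on disjoint coordinates. Each part meets the conditions of Lemma A.3 when $W_0$ is large and $\rho$ is small. Hence

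$$\mathrm{dep}(Z,D_u,D_n)\le1/10+C\gamma^{1/4}.$$

At this cost in TV, we may replace $\mathcal O$ by independent noise. By Lemma A.3(ii), any estimator is within $h$ of $D^i_u$ with probability at most

$$\frac3{20}+C\gamma^{1/4}+O(\rho^\infty)+C\Big(\frac{h+1}{\sqrt\gamma\,W}\Big)^{1/2}.$$

Choose $\gamma$ small, then $h=c_1W$ with $c_1$ small, and then $W_0$ large. The bound is then at most $1/2$, so the expected error is at least $h/2$.

Moving $u$ to the preceding block boundary changes $D^i_u$ by at most $\kappa(\ell-1)\le\kappa\rho^2W\le h/4$. So each excursion has at least $n/2$ times $t$ at which every estimator of $A^i_t$ has expected error at least $h/4$.

Extend $\hat g$ by the true value $H$ outside $(\tau,T-\tau]$, and put $\hat A_t=\#\{s:s+\hat g(s)\le t\}$. Then

$$\sum_s|\hat g(s)-g_i(s)|\ge\sum_t|\hat A_t-A^i_t|.$$

The expected mean absolute error is therefore at least $h/64$.

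Finally, suppose $W<W_0$. Let the values $g_i(s)$ be independent fair coins in $\{0,1\}$, which is admissible. Given $U$ and all other delays, the two values of $g_i(s)$ produce Gaussian mean vectors at distance $\sqrt2\rho|U^i_s|$. For small $\rho$, every estimator errs with probability at least $1/4\ge W/(4W_0)$. □

### A.2 Upper Bounds

Call an effect $s$ *covered* if it arrives at some $t\in I$ with $|s-z_t|\le2w$.

**Lemma A.4 (Window correlation).** *Let $\rho\le1$, and let the interval $I\subset(\tau,T]$ have $n$ points. Suppose each $z_t$ is a function of the values of $Y$ before $t$, or each is a function of those after $t$. Let $M$ be the number of covered effects, and let $\mathcal E$ be the event that $|z_t-A_t|\le20w$ throughout $I$. Then, for $m\ge2$,*

$$\|(\Gamma-\rho\sigma^2M)1_{\mathcal E}\|_m\le C_m\sqrt{nw}.$$

*For the decoy, $\|\Gamma\|_2\le C\sqrt{nw}$.*

*Proof.* The two cases differ only in the direction of time, so consider the first. Project $z_t$ onto $[A_t-20w,A_t+20w]$, which changes nothing on $\mathcal E$. Use the filtration that starts with all noise and effects not arriving in $I$, and reveals the rest by arrival time. Split the products $Y_tU_s$ into three groups.

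*Effects revealed before $t$.* Their sum over the window is at most twice the largest absolute partial sum of these effects over the fixed range $|s-A_t|\le22w$. By (T2), its norm is at most $C_m\sqrt w$. Multiplied by $Y_t$, these sums form martingale differences, whose total has norm at most $C_m\sqrt{nw}$.

*Effects arriving at $t$.* Each covered effect contributes conditional mean $\rho\sigma^2$. The remainder is a martingale of norm at most $C_m\sqrt n$.

*Effects arriving later in $I$.* Regroup these terms as $\sum_sU_sB_s$, where $B_s$ sums $Y_t1[|s-z_t|\le2w]$ over the times in $I$ before $s$ arrives. Only the $O(w)$ times with $|A_t-s|\le22w$ can contribute, so $\|B_s\|_m\le C_m\sqrt w$ by (T2). The sum over the at most $\kappa n$ values of $s$ is again a martingale, and (T2) applies.

For the decoy, the regrouped terms are orthogonal, and so are the summands of each $B_s$. Hence $\mathbb E\Gamma^2\le\sigma^2(4w+1)\sum_{t\in I}\mathbb EY_t^2$. □

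*Proof of Theorem 4.1(a).* By (2), with probability at least $1-\epsilon/2$, the event $\mathcal E$ holds and all arrivals in $I$ are covered. If $W=\tau$, this is certain. Then $M\ge T/4$. By Lemma A.4 and Chebyshev's inequality, the error is at most $\epsilon/2+Cw/(\rho^2T)$. For either choice of $w$, this is at most $\epsilon$ once $T\ge CW/\rho^2$. □

*Proof of Theorem 4.1(b).* Assume $W=\rho^{-2r-2}\ge4\kappa$, as the case $W=\tau$ is trivial. We first show that $\|\hat A_t-A_t\|_4\le CW$. If $n_0>T/4$, this follows from (2).

Otherwise, call level $j$ *good* if two conditions hold:

- The clock error $K-A$ stays within $w_j/4$ of its value at $t$ at all times within $n_j$ of $t$.
- For each of the at most 27 grid points $x$ with $|x-A_t|\le13w_j$, we have $|\Gamma-\rho\sigma^2M|<\rho\sigma^2n_j/6$.

The first condition implies $\mathcal E$ for these grid points. Both $\rho^{-r}\sqrt{n_j}/w_j$ and $\sqrt{n_jw_j}/(\rho n_j)$ are at most $C2^{-j/4}$. By (2) and Lemma A.4 with $m=20$, level $j$ is bad with probability at most $C2^{-5j}$.

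At a good level, a grid point within $w_j$ of $A_t$ covers all arrivals and is accepted. A grid point at distance in $(3w_j,13w_j]$ covers none and is rejected. Thus $|x_{j+1}-A_t|\le6w_j$ implies $|x_j-A_t|\le3w_j$.

Let $e=|K_t-A_t|$, and suppose $e\le6w_{j^*}$. The final error is at most $3W$ if all levels are good, and at most $20w_j$ if $j$ is the highest bad level. This contributes at most $CW^4(1+\sum_j2^{4j}2^{-5j})\le CW^4$ to the fourth moment.

If $e>6w_{j^*}$, the final error is at most $4e$. Since $T\le Cn_{j^*}$, (2) bounds this contribution by $C\,\mathbb Ee^{20}/w_{j^*}^{16}\le Cw_{j^*}^42^{-5j^*}\le CW^4$.

Formula (4) is exact when $\hat A=A$. Its term at $t$ is wrong only if $|\hat A_t-A_t|\ge|A_t-s|$. By the inequalities of Minkowski and Markov,

$$\|\hat g(s)-g(s)\|_2\le\sum_{\tau<t\le T}\min\Big\{1,\frac{CW^2}{|A_t-s|^2}\Big\}\le CW,$$

because $A_t$ takes no value more than twice. □

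### A.3 Gaussian Parents

*Proof of Proposition 6.1.* Put $v=(\sigma_1^2,\dots,\sigma_p^2)$. The odd moments of $S(k)$ vanish, and $\mathbb ES(k)^{2j}=(2j-1)!!\,(v\cdot k)^j$. So $r_i$ is twice the least degree of a polynomial $F$ with $F(v\cdot k)=k^i$ on $\mathcal K$. Such an $F$ is nonzero and vanishes at $0,v_j,\dots,\kappa v_j$ for any $j\ne i$. Hence $r_i\ge2\kappa+2$.

For almost every $v$, the points $x_k=v\cdot(k-\frac\kappa2\mathbf 1)$ are distinct. The reflection $k\mapsto\kappa\mathbf 1-k$ negates both $x_k$ and $k^i-\kappa/2$. It has $m=\lfloor(\kappa+1)^p/2\rfloor$ orbits of size two. Let $G$ be the polynomial of degree at most $m-1$ with

$$G(x_k^2)=(k^i-\kappa/2)/x_k$$

on these orbits. Then $\kappa/2+xG(x^2)$ equals $k^i$ at every $x_k$. Its degree is below $|\mathcal K|$, so it is the interpolant of least degree.

It remains to show that $G$ generically has degree $m-1$. Its coefficient in that degree is a divided difference, and thus a rational function of $v\in\mathbb R^p$. We show that this function is not identically zero.

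Let $k^*=(\kappa-1,\kappa,\dots,\kappa)$, whose entries have greatest common divisor one. The only pairs in $\mathcal K$ whose difference is parallel to $k^*$ are $\{0,k^*\}$ and its reflection. Let $v$ approach a generic point of the hyperplane $v\cdot k^*=0$. Exactly two of the $m$ nodes merge, namely $x_0^2$ and $x_{k^*}^2$, and no node tends to zero. The two prescribed values differ in the limit by $(k^*)^i/x_0\ne0$. The divided difference is therefore unbounded.

A nonzero rational function vanishes only on a null set, also within the positive orthant. So $r_i=2(2m-1)$ for almost every $v$. □

*Proof of Corollary 6.2.* Choose $\kappa\ge2$ with $4\kappa+6\ge B$. Theorem 3.2 with $r=2\kappa+2$ gives the lower bounds with $W=\tau$. The upper bound on the RMSE is trivial.

For edge discovery, use $\sum_{t\le T}Y_tB_t$ with $B_t=\sum_{\max(1,t-\tau)\le s\le t}U^i_s$. For any delays bounded by $\tau$, its mean is at least $\rho\sigma_i^2(T-\tau)$ for the parent, and zero for the decoy. The $Y_t$ are independent, so Isserlis' formula gives the variance

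$$\sum_t\mathrm{Var}(Y_t)\mathrm{Var}(B_t)+\sum_{t,t'}\mathrm{Cov}(Y_t,B_{t'})\,\mathrm{Cov}(Y_{t'},B_t).$$

Each effect arrives once, so the first sum is at most $C\tau T$. The second is at most $\rho^2\sigma_i^4\sum_{|t-t'|\le\tau}k^i_tk^i_{t'}\le\rho^2\sigma_i^4(3\tau+1)T$. Chebyshev's inequality bounds the error by $C\tau/(\rho^2T)$. □

### A.4 Limitations

**Causal model.** Our parents are white, whereas [7] requires nonzero autoregressive coefficients. For linear Gaussian parents and fixed $\rho,\tau,T$, the lower bounds persist for sufficiently small nonzero coefficients, by continuity in TV. We do not claim the same exponents for fixed autocorrelation or for effects with nonzero mean. The bounds concern the worst case over delays, and a particular Markov law may be easier.

**Algorithm.** The upper bounds use the known mechanisms and noise variance, and the fact that no effects are in transit at time zero.

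**Sharpness.** The constants are not uniform in $p$, $\kappa$, or the laws of the effects. If the clock orders differ and $\tau$ exceeds $\rho^{-2\min_jr_j-2}$, we prove matching rates only for the parents of least order.
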